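# A short convergence proof for the RLT branch-and-bound method for the eigenvalue complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Júdice, Sherali and Ribeiro proposed a branch-and-bound method, based on the Reformulation–Linearization Technique (RLT), that searches a prescribed interval for the reciprocal of a complementary eigenvalue of a pair $(A,B)$ with $B$ positive definite. They proved that the method either stops with a correct answer or builds an infinite tree in which every accumulation point along an infinite branch is a solution. A shorter, self-contained proof of this theorem is given. Whenever the method splits an interval, its residual is at most a constant times the length of that interval, and the splitting rule makes these lengths decrease geometrically. The same estimate bounds the depth of the tree when a positive tolerance is used.

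**Keywords** Eigenvalue complementarity · Branch-and-bound · Convergence analysis

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$, where $x^TBx>0$ for all $x\neq0$ and neither matrix need be symmetric. The Eigenvalue Complementarity Problem (EiCP) asks for $\lambda>0$ and $x\in\mathbb R^n\setminus\{0\}$ with

$$
x\ge0,\qquad (\lambda B-A)x\ge0,\qquad x^T(\lambda B-A)x=0. \tag{1}
$$

Such a $\lambda$ is called a *complementary eigenvalue*. The problem comes from the stability analysis of mechanical systems with frictional contact [2].

For symmetric matrices, the EiCP can be treated through the stationary points of the Rayleigh quotient on a simplex [10]. For general matrices, Júdice, Sherali and Ribeiro [7] designed a branch-and-bound method based on the Reformulation–Linearization Technique (RLT) of Sherali and Tuncbilek [11]. Their main result [7, Theorem 4] is the convergence of this method. Other enumerative algorithms were later developed for the asymmetric EiCP [8], for its quadratic extension [3, 6], and for the computation of all complementary eigenvalues [4]. The convergence theory of the RLT itself has recently been re-examined in [1].

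The proof in [7] passes to a subsequence along which both the relaxed solutions and the bounds on $1/\lambda$ converge. It appeals to an argument of [11] to place the limit of $1/\lambda$ at an endpoint of the limiting interval. It then distinguishes the two endpoints and shows by contradiction that $n$ of the relaxed inequalities hold as equations in the limit. This is the only proof of the theorem known to us, and it is our point of comparison. We have not compared the proofs given for the other algorithms in [3, 4, 6, 8].

In this paper, all of these steps are replaced by one remark: *a product and the variable that linearizes it lie in a common interval, whose length tends to zero.* The algorithm is unchanged, no hypothesis is added, and no result of [7] or [11] is invoked. The ingredients are classical. The linear bounds on a product go back to McCormick [9], and the shrinking of intervals under cuts kept away from the endpoints is the standard notion of an exhaustive subdivision [5]. The observation that complementarity branching occurs only finitely often along a branch, after which one residual dominates the other, is retained from [7]. Our contribution is to show that these facts suffice.

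Section 2 recalls the formulation on which the method works, and Sect. 3 describes the method. The theorem is proved in Sect. 4. Two complements, which the proof does not need, occupy the last section.

## 2 A bilinear formulation of the problem

Fix $p>0$ and let $e$ be the vector of ones. Put $t=1/\lambda$ (this variable is written $x_{n+1}$ in [7]) and scale $x$ so that $e^Tx=p$. Then (1) becomes

$$
w=Bx-tAx,\qquad e^Tx=p,\qquad (x,w,t)\ge0,\qquad x^Tw=0. \tag{2}
$$

Conversely, every solution of (2) has $t>0$, since $t=0$ would give $x^TBx=x^Tw=0$ with $x\ne0$. It therefore yields the solution $(1/t,x)$ of the EiCP.

The method searches for $t$ in an interval $[\epsilon,\Delta]$ with $0\le\epsilon<\Delta<\infty$. In [7], $\epsilon>0$ is taken very small and $\Delta$ sufficiently large, so that no solution is excluded. Such a choice exists. Indeed, if $I$ is the support of $x$ in a solution of (2), then $w_I=0$, so $t$ is a root of $\det(B_{II}-tA_{II})$. This polynomial is nonzero at $t=0$, and hence only finitely many values of $t$ occur, all of them positive.

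## 3 The RLT-based branch-and-bound method

A node $k$ of the tree consists of an interval $[l,u]$ and two disjoint sets $I_0,J_0\subseteq\{1,\dots,n\}$. It represents the restrictions

$$
l\le t\le u,\qquad w_i=0\quad(i\in I_0),\qquad x_i=0\quad(i\in J_0). \tag{3}
$$

At the root, $[l,u]=[\epsilon,\Delta]$ and $I_0=J_0=\emptyset$.

The products $tx_i$, $w_ix_i$, $x_ix_j$ and $tx_ix_j$ are replaced by variables $y_i$, $z_i$, $s_{ij}$ and $v_{ij}$, where $S=(s_{ij})$ and $V=(v_{ij})$ are symmetric. The linear program LP($k$) minimizes $e^Tz$ over the points $\gamma=(x,w,t,y,z,S,V)$ that satisfy

$$
w=Bx-Ay,\qquad e^Tx=p,\qquad \gamma\ge0, \tag{4}
$$

$$
e^Ty=pt,\qquad lx\le y\le ux, \tag{5}
$$

$$
z_i=\sum_{j=1}^n(b_{ij}s_{ij}-a_{ij}v_{ij})\quad(\text{all } i),\qquad Se=px,\qquad Ve=py, \tag{6}
$$

$$
w_i=z_i=0\quad(i\in I_0),\qquad x_i=y_i=z_i=s_{ij}=v_{ij}=0\quad(i\in J_0,\ \text{all } j). \tag{7}
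$$

The objective is nonnegative, so LP($k$) is either infeasible or has an optimal solution. The residuals of a point $\gamma$ are the continuous functions

$$
\theta_1=\max_{1\le i\le n} w_ix_i,\qquad \theta_2=\max_{1\le i\le n}|y_i-tx_i|,\qquad \theta=\max\{\theta_1,\theta_2\}.
$$

These are the program and the residuals of [7]. The only difference in notation is that terms and constraints made trivial by (7) are omitted there and kept here.

Fix $0<\eta<1/2$. The open nodes are processed in any order, each by the following rules.

1. If LP($k$) is infeasible or has a positive optimal value, fathom the node. Otherwise, let $\gamma$ be any optimal solution.
2. If $\theta=0$, stop and return $\gamma$.
3. If $\theta_1>\theta_2$, choose $i$ with $w_ix_i=\theta_1$. Create two children, adding $i$ to $I_0$ in one and to $J_0$ in the other.
4. Otherwise, create two children with intervals $[l,c]$ and $[c,u]$, where
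$$
c=\begin{cases} t, & \text{if } \min\{t-l,\,u-t\}\ge\eta(u-l),\\ (l+u)/2, & \text{otherwise.}\end{cases}
$$

If no open node remains, the method stops and reports that there is no solution.

The test in Step 2 is justified by the implication

$$
\gamma \text{ satisfies (4) and } \theta=0\quad\Longrightarrow\quad (x,w,t)\text{ solves (2)}, \tag{8}
$$

which holds because $\theta_2=0$ gives $y=tx$ and $\theta_1=0$ gives $x^Tw=0$.

## 4 Convergence of the method

The next result is Theorem 4 of [7]. The value $\epsilon=0$, used in the experiments of that paper, is also allowed.

**Theorem 1** *Let $B$ be positive definite, $p>0$, $0\le\epsilon<\Delta<\infty$ and $0<\eta<1/2$. Then one of the following holds.*

*(a) The method stops after finitely many nodes. It either returns a solution of the EiCP or correctly reports that there is none with $1/\lambda\in[\epsilon,\Delta]$. In the latter case there is no solution at all if $[\epsilon,\Delta]$ is chosen to exclude none, as in Sect. 2.*

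*(b) The method generates an infinite tree. Along every infinite branch, every accumulation point $\gamma^*$ of the LP($k$) solutions gives a solution $(1/t^*,x^*)$ of the EiCP.*

*Proof* Summing the inequalities in (5) gives $lp\le pt\le up$. Thus $y_i$ and $tx_i$ both lie in $[lx_i,ux_i]$. As $x_i\le p$, every feasible point of LP($k$) satisfies

$$
\theta_2\le p\,(u-l). \tag{9}
$$

Suppose that the method does not stop, so that the tree is infinite, and take any infinite branch. Step 3 occurs at most $n$ times on it, because the chosen index has $w_ix_i>0$ and so is new to $I_0\cup J_0$. From some node on, therefore, only Step 4 occurs. At each of these nodes $\theta=\theta_2\le p(u-l)$, and the next interval has length at most $(1-\eta)(u-l)$ by the choice of $c$. Hence $\theta\to0$ along the branch. By continuity, every accumulation point satisfies (4) and has $\theta=0$, and (8) gives (b).

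Suppose now that the method stops. A returned point is a solution by (8). It remains to show that the open nodes cannot run out if (2) has a solution $(x,w,t)$ with $t\in[\epsilon,\Delta]$. This solution satisfies (3) at the root. If it satisfies (3) at a node, then the choice $y=tx$, $z=0$, $S=xx^T$, $V=txx^T$ satisfies (4)–(7) with value zero, the first equation in (6) reading $0=x_iw_i$. So that node is not fathomed, and if it is branched on, the solution satisfies (3) at one of its children. Thus an open node always remains until a point is returned, which proves (a). □

Alternative (b) is never vacuous. An infinite binary tree has an infinite branch, and the LP solutions are bounded by (4)–(6) and $u\le\Delta$, so accumulation points exist. Moreover, the intervals along an infinite branch are nested and shrink to a point. The whole sequence of values of $t$ on the branch therefore converges, at a geometric rate, to the reciprocal of a complementary eigenvalue.

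## 5 Positive tolerances and unrestricted splitting

In computations, the test $\theta=0$ is replaced by a test with a tolerance. Estimate (9) then bounds the depth of the tree.

**Theorem 2** *Under the hypotheses of Theorem 1, replace the test in Step 2 by $\theta\le\delta$, where $\delta>0$. Let $M$ be the least nonnegative integer with $p(\Delta-\epsilon)(1-\eta)^M\le\delta$. Then the tree has depth at most $n+M$, and so the method stops after finitely many nodes.*

*Proof* On any path from the root, Step 3 occurs at most $n$ times. If Step 4 occurs at a node after $m$ earlier occurrences on the path, then (9) gives

$$
\delta<\theta=\theta_2\le p(\Delta-\epsilon)(1-\eta)^m .
$$

Hence $m<M$, and Step 4 occurs at most $M$ times on the path. □

The proof of Theorem 1 uses the condition $\eta>0$, which is part of the method in [7]. If $\eta=0$, every split is made at $c=t$, and geometric shrinking is no longer guaranteed. This case lies outside the original theorem, but it follows from a sharper form of (9), which can be viewed as a quantitative version of the endpoint step in [7].

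**Theorem 3** *Theorem 1 remains true for $\eta=0$.*

*Proof* At a feasible point of LP($k$), the vectors $y-lx$ and $(t-l)x$ are nonnegative, and the entries of each sum to $p(t-l)$. Their difference is $y-tx$, so $\theta_2\le p(t-l)$. The vectors $ux-y$ and $(u-t)x$ give $\theta_2\le p(u-t)$ in the same way.

Each occurrence of Step 4 therefore shortens the interval by at least

$$
\min\{t-l,\,u-t\}\ge\theta_2/p=\theta/p .
$$

Along any branch, the values of $\theta$ at these nodes thus sum to at most $p(\Delta-\epsilon)$. Since Step 3 occurs at most $n$ times, $\theta\to0$ along every infinite branch. The rest of the proof of Theorem 1 is unchanged. □
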